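# No Free Lunch for Noise Prediction from Infinite Data: Sharp Tail Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Magdon-Ismail showed that, in the limit of a flat prior on the target function, a finite data set leaves a totally bounded prior on the noise distribution unchanged. We determine how far this extends to proper priors and infinite data, for i.i.d. additive noise that is independent of the target and observed at distinct inputs. Consider any class of noise distributions closed under countable mixing and under moving mass to the origin. One summability condition decides between two extremes. Either proper target priors make the entire data sequence arbitrarily close to independent of the noise distribution, or some prior on the class has an almost surely singular posterior under every target prior that is bounded in probability. For integer noise with $\Pr[n=k]\le |k|^{-\gamma}$, the first alternative holds exactly when $\gamma>3/2$, and a pointwise version holds exactly when $\gamma>2$. For $m$-dimensional noise with bounded $s$-th moment, the first alternative holds exactly when $s>m$.

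**Keywords:** No Free Lunch, Noise Prediction, Exchangeable Prior, Heavy Tails.

> *Which kind of noise can be hidden from an infinite data set?*
>
> (a) $\Pr[n=k]\le |k|^{-3}$  (b) $\Pr[n=k]\le |k|^{-2}$  (c) $\Pr[n=k]\le |k|^{-3/2}$

## 1 Introduction

The No Free Lunch (NFL) theorems of Wolpert (1996) concern the prediction of a target function. Magdon-Ismail (1999) proved a counterpart for the noise. Let the target values be uniform on $\{-C,\dots,C\}$. Let $g$ be a totally bounded prior on noise distributions, meaning that its support is uniformly tight. Given a finite data set $\mathcal D$ and $0<\epsilon<1$, his theorem 4.8 states that

$$(1-\epsilon)\,g\;\le\; g(\cdot\mid\mathcal D)\;\le\;\frac{g}{1-\epsilon}\tag{1}$$

for all large $C$. The required $C$ depends on the data. If the target prior is fixed first and data keep arriving, the theorem says nothing.

Later lower bounds for noise estimation typically change the signal distribution together with the noise (Butucea & Matias, 2005), so they do not produce one target prior that serves for all noises. Positive results need structure in the signal, such as light tails and dependent coordinates (Gassiat, Le Corff, & Lehéricy, 2022). The closest work that we know of is by Shen (2026), who hides two levels of Gaussian noise behind one fixed signal distribution. That construction relies on the noise being Gaussian.

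We ask which nonparametric classes of noise can be hidden from an infinite data set by one proper prior. We give a necessary and sufficient condition for all classes closed under countable mixing and under moving mass to the origin. Target values are assumed throughout to be bounded in probability and independent of the noise. The three kinds of integer noise displayed above all behave differently.

| Bound $\Pr[n=k]\le\lvert k\rvert^{-\gamma}$ | What holds for infinite data |
|---|---|
| $\gamma>2$ | Likelihoods can be squeezed between nearly equal measures, giving (1) with high probability. |
| $3/2<\gamma\le2$ | No such squeeze exists, but NFL holds in total variation. |
| $0<\gamma\le3/2$ | One totally bounded $g$ has a singular posterior under every target prior. |

The dimension of the output also matters. Noise of bounded variance can be hidden on the line, but not in the plane.

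Section 2 works through the Gaussian case and section 3 gives the definitions. Section 4 contains the results, first for finite variance and then in general. Section 5 discusses their scope. Three proofs are deferred to the appendix.

## 2 An Example Using Gaussian Noise

Suppose that the target values are i.i.d. with a known distribution $\tau$, and that the noise has distribution $P$. Infinite data reveal $\tau*P$. Dividing characteristic functions gives $\hat P$ near zero, and hence the noise variance. So every i.i.d. prior fails, including the uniform one.

A dependent prior does better. Draw $v$ from the exponential distribution with mean $H$, and then draw the target values i.i.d. from $N(0,v)$. If the noise is $N(0,\sigma^2)$, the data depend only on $v+\sigma^2$. The distribution of the whole sequence is therefore within $\sigma^2/H$, in total variation, of the noiseless one. Shen (2026) uses a discrete form of this device. Finocchio and Schmidt-Hieber (2019) also note the confounding of the two variances.

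This prior does not hide other noise: the fourth cumulant of the outputs is that of the noise. To hide a nonparametric class, we must randomize infinitely many parameters and still have finite target values. The thresholds come from the conflict between these two demands.

## 3 Problem Set Up

The output space $\mathcal Y$ is $\mathbf Z^m$ or $\mathbf R^m$, with the maximum norm $|\cdot|$. At distinct inputs $\mathbf x_1,\mathbf x_2,\dots$ we observe

$$y_\alpha=f_\alpha+n_\alpha,\qquad f_\alpha=f(\mathbf x_\alpha).$$

The noise distribution $P$ is drawn from $g$, the $n_\alpha$ are i.i.d. from $P$, and $f$ is independent of both. For $k\in\mathbf Z^m$ put $I_k=k+[-\frac12,\frac12)^m$ and $P_k=P(I_k)$.

A *target prior* is a probability distribution for $(f_\alpha)$ such that

$$\sup_\alpha\Pr[|f_\alpha|>C]\to0\quad\text{as }C\to\infty.\tag{2}$$

Every exchangeable distribution qualifies. The condition excludes the trivial device of making later target values larger and larger.

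Let $\mathcal D_l=(y_\alpha)_{\alpha\le l}$ for $l\le\infty$, and let $Q_P$ be the distribution of $\mathcal D_\infty$ given $P$. Total variation distance, written $\|\cdot\|$, takes values in $[0,1]$. The expected size of the Bayesian update is

$$\Lambda_l=E\,\|g(\cdot\mid\mathcal D_l)-g\|.$$

It equals the distance between the joint distribution of $(P,\mathcal D_l)$ and the product of its marginals. The posterior is almost surely singular to $g$ exactly when $\Lambda_\infty=1$.

**Definition 3.1** *A class $\mathcal P$ can be **hidden** if for every $\eta>0$ some target prior gives $\|Q_P-Q_{P'}\|\le\eta$ for all $P,P'\in\mathcal P$. It can be **hidden pointwise** if for every $\eta>0$ there are a target prior and probability measures $Q^\pm$ with*

$$e^{-\eta}Q^-\le Q_P\le e^{\eta}Q^+\qquad\text{for all }P\in\mathcal P.\tag{3}$$

The first property gives $\Lambda_l\le\eta$ for every $g$ on $\mathcal P$ and every $l\le\infty$. The second implies the first, since the $Q_P$ then share a component of mass $e^{-\eta}$.

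Inequality (3) is the analogue of lemma 4.4 of Magdon-Ismail (1999), and it yields (1) in the same way. Restrict (3) to $\mathcal D_l$ and take densities with respect to the upper measure. The lower measure has a density $q\le1$, and $1-q$ integrates to $2\sinh\eta$. By Markov's inequality, all likelihoods lie in $[1-\epsilon,1]$ outside an event of probability at most $2\sinh(\eta)/\epsilon$. Outside that event, Bayes' rule gives (1).

## 4 No Free Lunch for Infinite Data

### 4.1 Noise of Finite Variance

Fix a scale $h>0$, which is an integer when $\mathcal Y=\mathbf Z^m$. For a nonnegative summable sequence $\nu=(\nu_k)_{k\in\mathbf Z^m}$, let $\tau_\nu$ be the distribution on $\mathcal Y$ with characteristic function

$$\prod_{j=1}^m(1-h|t_j|)_+\;\cdot\;\exp\Big(\sum_k\nu_k\,(e^{ihk\cdot t}-1)\Big).\tag{4}$$

On $\mathbf Z^m$ this is read for $t\in[-\pi,\pi]^m$. Thus $\tau_\nu$ is a Fejér distribution convolved with a compound Poisson distribution. All our priors first draw $\nu$ and then draw the $f_\alpha$ i.i.d. from $\tau_\nu$.

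The first factor erases all but the lowest frequencies. At those frequencies, the noise acts as a translation of $\nu$. This is a local form of the Wiener–Lévy logarithm, which also underlies the signed Lévy measures of Lindner, Pan, and Sato (2018).

Fix a real Schwartz function $\phi$ on $\mathbf R^m$ whose Fourier transform is $1$ for $|s|\le1$ and $0$ for $|s|\ge2$. Define sequences on $\mathbf Z^m$ by

$$z_k=\int\big[\phi(k-u/h)-\phi(k)\big]\,P(du),\qquad L=\sum_{r\ge1}\frac{(-1)^{r+1}}{r}\,z^{*r}.\tag{5}$$

**Lemma 4.1** *If $\sum_k|z_k|<1$, the characteristic function of $\tau_\nu*P$ is (4) with $\nu+L$ in place of $\nu$.*

PROOF: Poisson summation gives $\sum_k\phi(k-v)e^{ik\cdot s}=e^{iv\cdot s}$ for $|s|\le1$. Hence $\sum_kz_ke^{ihk\cdot t}=\hat P(t)-1$ for $|t|\le1/h$. For these $t$ we obtain $\hat P(t)=\exp(\sum_kL_ke^{ihk\cdot t})$. Also $\sum_kL_k=0$, because $\sum_kz_k=0$. For all other $t$, the first factor in (4) vanishes. ∎

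Consequently $Q_P$ is the image of the distribution of $\nu+L$ under a Markov kernel that does not depend on $P$. The kernel is defined arbitrarily at sequences for which (4) is not a characteristic function. Kernels preserve (3) and do not increase distances, so it suffices to study $\nu+L$.

**Theorem 4.2** *Let $m=1$.*

*(a) There are an absolute constant $K$ and, for each $h$, an exchangeable target prior with the following properties. The variables $f_1/h$ are tight uniformly in $h$. Whenever $\eta=K\sigma^2/h^2\le1$, inequality (3) holds for the class of all zero mean distributions of variance at most $\sigma^2$.*

*(b) Let $\sigma\in\mathcal Y$ with $0<\sigma\le h$. Under any target prior with $\Pr[|f_1|\le h]\ge3/4$, two members of this class give distributions of $y_1$ at distance at least $\sigma^2/(42h^2)$.*

So, up to a constant factor, the infinite data set separates noise distributions no more than a single data point must.

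PROOF: (a) The norm $\|z\|_*=\sum_k(1+|k|)^2|z_k|$ is submultiplicative under convolution. For some constant $K_0$ and all real $v$, the sequence

$$k\mapsto\phi(k-v)-\phi(k)+v\phi'(k)$$

has norm at most $K_0v^2$. For $|v|\le1$ this is Taylor's theorem. For $|v|>1$ it follows from $1+|k|\le(1+|v|)(1+|k-v|)$. Since $P$ has mean zero, $\|z\|_*\le K_0\sigma^2/h^2$. With $K=8K_0$ and $\theta=\eta/4$, we get $\|z\|_*\le\theta/2$ and $\|L\|_*\le\theta$.

Put $c_k=1+2\log(1+|k|)$. For $a\le1$, let $\Gamma_{k,a}$ be the distribution with density $\frac12e^{-|u-c_k|}$ conditioned on $u\ge a$. Its normalizing constant is $1-\frac12e^{a-c_k}$, whose logarithmic derivative in $a$ has modulus at most $(1+|k|)^{-2}$.

Take independent $U_k\sim\Gamma_{k,0}$ and set $\nu_k=U_k/(1+|k|)^2$. Then $E\sum_k\nu_k<\infty$. The distribution of $\nu$ does not depend on $h$, and the Fejér density (or mass function) is $O(h/u^2)$. This gives the tightness claim.

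Adding $L$ shifts $U_k$ by $\lambda_k=(1+|k|)^2L_k$, where $\sum_k|\lambda_k|\le\theta$. Comparing densities gives

$$e^{-\beta_k}\Gamma_{k,\theta}\le\operatorname{law}(U_k+\lambda_k)\le e^{\beta_k}\Gamma_{k,-\theta},\qquad\beta_k=|\lambda_k|+\frac{\theta}{(1+|k|)^2}.$$

Since $\sum_k\beta_k\le4\theta=\eta$, taking products proves (3).

(b) We have $E\cos(f_1/h)\ge\frac34\cos1-\frac14>\frac17$. Changing the noise from $0$ to a fair $\pm\sigma$ multiplies $E\cos(y_1/h)$ by $\cos(\sigma/h)\le1-\sigma^2/(3h^2)$. The resulting change in expectation is at most twice the distance. ∎

### 4.2 Extension to General Tails

For a nonnegative sequence $b$, write

$$N_b(z)=\Big(\sum_k z_k^2/b_k^2\Big)^{1/2},$$

with $0/0=0$ and $x/0=\infty$ for $x>0$. The deciding condition is

$$\sup_{P\in\mathcal P}N_b(P)<\infty\quad\text{for some positive summable sequence }b.\tag{6}$$

#### 4.2.1 Noise That Can Be Hidden

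Put $d_{jk}=\sup_{u\in I_j}|\phi(k-u/h)-\phi(k)|^{1/2}$. Because $\phi$ is a Schwartz function, there is a constant $D$ such that

$$\sum_kd_{jk}\le D\ \text{ for all } j \text{ and } h\ge1,\qquad\lim_{h\to\infty}\sum_kd_{jk}=0\ \text{ for each }j.\tag{7}$$

**Theorem 4.3** *Every class satisfying (6) can be hidden, using exchangeable priors.*

PROOF: Let $M$ be the supremum in (6), fix $0<\theta\le\frac12$, and set $c_k=(MD/\theta)\sum_jb_jd_{jk}$. By (7) and dominated convergence, we can choose $h\ge1$ with $\sum_kc_k\le\frac12$. For $P\in\mathcal P$,

$$|z_k|\le\sum_jP_jd_{jk}^2\le\frac{\theta c_k}{MD}\,\sup_j\frac{P_jd_{jk}}{b_j}.$$

Divide by $c_k$, square, bound the supremum by a sum, and sum over $k$. This gives $N_c(z)\le\theta$. In particular, lemma 4.1 applies.

The same steps, applied to

$$|(z*z')_k|\le(c*c')_k\,\sup_j\frac{|z_j|\,|z'_{k-j}|}{c_j\,c'_{k-j}},$$

show that $N_{c*c'}(z*z')\le N_c(z)N_{c'}(z')$. Therefore $w=\sum_{r\ge1}c^{*r}$ satisfies

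$$\sum_kw_k\le1,\qquad N_w(L)\le\sum_{r\ge1}\theta^r\le2\theta.$$

Set $\nu_k=w_kU_k$, where the $U_k$ are i.i.d. with density $2\sin^2(\pi u)$ on $[0,1]$. We finish with the translation estimate used by Shepp (1965). The square root of this density has a derivative of $L^2$ norm $\pi$, so a shift by $\lambda$ moves it by at most $\pi|\lambda|$ in $L^2$. These Hellinger distances dominate total variation, and their squares are subadditive over products. Hence

$$\|\operatorname{law}(\nu+L)-\operatorname{law}(\nu)\|\le\pi N_w(L)\le2\pi\theta.$$

Thus $\|Q_P-Q_{P'}\|\le4\pi\theta$ throughout $\mathcal P$. ∎

#### 4.2.2 Noise That Cannot Be Hidden

**Definition 4.4** *A nonempty class $\mathcal P$ is a **tail class** if it is closed under countable mixtures and contains, along with $P$, every distribution $P'$ with $P'\le P$ on $\mathcal Y\setminus\{0\}$.*

Upper bounds on absolute moments, on tail probabilities, or on the $P_k$ with $k\ne0$ all define tail classes. The next two lemmas are proved in the appendix.

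**Lemma 4.5** *If a tail class violates (6), there is a random distribution $R$, with values in a subset of $\mathcal P$ that is compact in total variation, such that for each summable $b\ge0$ we have $N_b(R)=\infty$ almost surely.*

**Lemma 4.6** *Fix a target prior, and let $\mu_l$ be the empirical distribution of $\mathcal D_l$. There are a subsequence and a random distribution $\tau$ such that, for every fixed $P$, $\mu_l$ converges in law to $\tau*P$ along that subsequence.*

**Theorem 4.7 (Noisy Free Lunch)** *If a tail class violates (6), it carries a totally bounded prior $g$ such that $\Lambda_l\to1$ under every target prior. In particular, $\Lambda_\infty=1$.*

We switch the cells of $R$ on and off at random and correlate the switches with the data. Such tests are used in privacy lower bounds (Dwork, Smith, Steinke, Ullman, & Vadhan, 2015). The difficulty here is that convolution with an arbitrary random $\tau$ lets every switch affect every cell.

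PROOF: Take $R$ from lemma 4.5 and independent fair signs $\omega=(\omega_k)$. Form $P$ from $R$ by moving the mass of $I_k$ to the origin whenever $\omega_k=-1$. Let $g$ be the distribution of $P$. It is carried by $\mathcal P$, and it is totally bounded because the values of $R$ are uniformly tight.

Fix a target prior. Take $\tau$ from lemma 4.6, independent of $(R,\omega)$. Let $\mu=\tau*P$, and let $\mu'$ be a copy of $\mu$ independent of everything else.

The data depend on $(R,\omega)$ only through $P$. So $\Lambda_l$ is also the distance between the joint distribution of $((R,\omega),\mathcal D_l)$ and the product of its marginals. It is nondecreasing in $l$, and total variation is lower semicontinuous under weak convergence. Therefore

$$\lim_l\Lambda_l\ge E\,\big\|\operatorname{law}(\omega,\mu\mid R)-\operatorname{law}(\omega,\mu')\big\|.\tag{8}$$

Let $B=[-\rho,\rho]^m$, and let $\mathcal E$ be the event $\tau(B)\ge\frac34$. We show that the distance in (8) is at least $\Pr[\mathcal E]$ for almost every $R$. Letting $\rho\to\infty$ then proves the theorem.

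Put $W_k=I_k+B$, $\bar\mu=E\mu$ and $\bar\tau=E\tau$. The sets $W_k$ have bounded overlap, so $\bar\mu(W_k)$ is summable. Choose a positive summable $b'$ with $\bar\mu(W_k)=o(b'_k)$. By bounded overlap again,

$$e_k=\bar\tau(W_k)+\sum_jb'_j\,\bar\tau(W_k-I_j)$$

is summable. Choose a positive summable $b$ with $e_k=o(b_k)$. Neither sequence is random. From now on we condition on a value of $R$ with $N_b(R)=\infty$.

*Case 1: $R_k/b'_k$ is unbounded.* Choose distinct indices $k_i$ with

$$R_{k_i}\ge2b'_{k_i},\qquad\sum_i\bar\mu(W_{k_i})/b'_{k_i}<\infty.$$

By Markov's inequality and Borel–Cantelli, almost surely $\mu'(W_{k_i})>b'_{k_i}$ only finitely often. On $\mathcal E$, however, $\mu(W_{k_i})\ge\frac34R_{k_i}>b'_{k_i}$ whenever $\omega_{k_i}=1$. This happens infinitely often almost surely, so the distance is at least $\Pr[\mathcal E]$.

*Case 2: $R_k\le\kappa b'_k$ for all $k$, with $\kappa\ge1$.* Define

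$$t_k=\frac{R_k}{b_k},\qquad T_k(\mu)=\min\Big\{1,\frac{\mu(W_k)}{b_k}\Big\},\qquad M_k=\frac{(\tau+\tau*R)(W_k)}{b_k}.$$

Then $\mu(W_k)/b_k\le M_k$ for every $\omega$, and $EM_k\le\kappa e_k/b_k\to0$.

Sums over $k$ now run over $2\rho+1<|k|\le N$, so that $W_k\cap B=\emptyset$. As $N\to\infty$ we have $V=\sum_kt_k^2\to\infty$. Hence $Y=V^{-1}\sum_kt_k^2M_k$ satisfies $EY\to0$. Our statistic is

$$S(\omega,\mu)=\frac1V\sum_kt_k\,\omega_k\,T_k(\mu).$$

Independence gives $ES(\omega,\mu')^2\le1/V\to0$.

For the true $\mu$, fix $\tau$ and write $T_k=A_k+\omega_k\Delta_k$, where $A_k$ and $\Delta_k$ do not depend on $\omega_k$. Then

$$S(\omega,\mu)=\frac1V\sum_kt_k\Delta_k+\frac1V\sum_kt_k\omega_kA_k.\tag{9}$$

On $\mathcal E$, switching $\omega_k$ from $-1$ to $1$ raises $\mu(W_k)$ by at least

$$R_k\big(\tau(B)-\tau(W_k)\big)\ge R_k/2.$$

So $\Delta_k\ge\frac14t_k\mathbf 1[M_k\le1]$, and the first term of (9) is at least $(1-Y)/4$ on $\mathcal E$.

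For the second term, let $\partial_j$ denote half the difference between the values at $\omega_j=1$ and $\omega_j=-1$. Switching $\omega_j$ changes $\mu(W_k)$ by at most $(\tau*R|_{I_j})(W_k)+R_j\tau(W_k)$. Thus $\sum_j|\partial_jA_k|\le M_k$. Since $|\partial_jA_k|\le1$, also $\sum_j(\partial_jA_k)^2\le M_k$. For $j\ne k$, averaging over the two signs gives

$$t_jt_kE_\omega[\omega_j\omega_kA_jA_k]=t_jt_kE_\omega[\partial_kA_j\,\partial_jA_k]\le\tfrac12E_\omega\big[t_j^2(\partial_kA_j)^2+t_k^2(\partial_jA_k)^2\big].$$

The diagonal terms contribute at most $V$. The second term of (9) therefore has second moment at most $(1+EY)/V\to0$.

It follows that $\Pr[S(\omega,\mu)>\frac18]\ge\Pr[\mathcal E]-o(1)$, while $\Pr[S(\omega,\mu')>\frac18]\to0$. ∎

If $\mathcal P$ is invariant under $n\mapsto-n$, the noise in theorem 4.7 can be made symmetric by multiplying it by a fair sign. In the proof, add $\sum_jb'_j\bar\tau(W_k+I_j)$ to $e_k$, and symmetrize $R$ and $R|_{I_j}$ in the upper bounds. Require $R_{k_i}\ge4b'_{k_i}$ in case 1. In case 2 the gain becomes $R_k/8$ and the test threshold becomes $1/32$.

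Theorems 4.3 and 4.7 show that a tail class can be hidden if and only if it satisfies (6). The condition is easy to evaluate.

**Corollary 4.8**

*(a) Let $0\le a_k\le1$. The class $\{P:P_k\le a_k\text{ for }k\neq0\}$ can be hidden if and only if $\sum_ka_k^{2/3}<\infty$.*

*(b) Let $\psi:[0,\infty)\to[0,\infty)$ be nondecreasing with $\psi(0)=0$. The class $\{P:E\psi(|n|)\le1\}$ can be hidden if and only if $\sum_{r\ge1}r^{m-1}/(1+\psi(r))<\infty$. For $\psi(r)$ proportional to $r^s$, this means $s>m$.*

*When the series diverges, the conclusion of theorem 4.7 holds.*

PROOF: (a) If the series converges, take $b_k=a_k^{2/3}+2^{-|k|}$. Conversely, assume (6). Applying it to $(1-a_k)\delta_0+a_k\delta_k$ gives $a_k=O(b_k)$, so $a$ is summable. Some member of the class then has $P_k=a_k$ for all large $|k|$. Hence $N_b(a)<\infty$, and Hölder's inequality gives

$$\sum_ka_k^{2/3}\le N_b(a)^{2/3}\Big(\sum_kb_k\Big)^{2/3}<\infty.$$

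(b) If the series converges, take $b_k=1/(1+\psi((|k|-1)_+))$. Then $N_b(P)\le\sum_kP_k/b_k\le2$. Conversely, the class contains the distribution with mass $1/(1+\psi(|k|))$ at $k$ and the rest at $0$. By (6) these masses are $O(b_k)$, so they are summable. ∎

### 4.3 Pointwise Bounds

The stronger property (3) ends earlier, at the tail of the Cauchy distribution.

**Theorem 4.9** *Let $m=1$, and let $a_k=a_{-k}>0$ be nonincreasing in $|k|$. The class $\{P:P_k\le a_k\text{ for }k\ne0\}$ can be hidden pointwise if and only if $\sum_k\sqrt{a_k}<\infty$. If the series diverges, there is no target prior for which a finite measure dominates all the $Q_P$.*

The proof is in the appendix.

## 5 Discussion

Neither a flat prior nor a finite data set is needed for NFL in noise prediction. For tail classes, what is needed is condition (6). The Gaussian example confounds one parameter of the noise with one parameter of the target. Theorem 4.3 does this for infinitely many parameters at once, and theorem 4.7 shows that no other target prior hides a further tail class.

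A singular posterior does not imply a consistent estimator. Draw $P^1,\dots,P^r$ independently from $g$, and draw the target values i.i.d. from $P^1*\dots*P^r$. The data treat $P,P^1,\dots,P^r$ symmetrically. The posterior probability of a fixed set of distributions is then the conditional mean of its frequency among these $r+1$ draws. In expectation it differs from the prior probability by at most $1/(2\sqrt{r+1})$. The free lunch of theorem 4.7 is that the data identify a set, of prior probability zero, that contains the true noise distribution. That set cannot be named in advance.

Our priors have unbounded values, and the inputs must be distinct, since repeated inputs expose differences of noise values. The characterization concerns classes. We have not characterized the individual priors $g$ for which $\Lambda_\infty$ can be made arbitrarily small.

## 6 Appendix

### 6.1 Proof of Lemma 4.5

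The argument is in the style of the factorization theorems of Maurey (1974). The set $\mathcal B=\{b\ge0:\sum_kb_k\le1\}$ is compact in the product topology. The function $b\mapsto N_b(P)^2$ is convex, nonincreasing and lower semicontinuous. Since (6) fails, $\sup_PN_b(P)=\infty$ for every $b\in\mathcal B$.

Fix an integer $r\ge1$. By compactness, there are finitely many $P^i\in\mathcal P$ with

$$\max_iN_b(P^i)>r4^r\quad\text{for all }b\in\mathcal B.\tag{10}$$

Consider the game in which one player picks $i$, the other picks $b$, and the second wins if $N_b(P^i)\le4^r$. Only finitely many payoff vectors occur, so the minimax theorem applies.

Suppose that some finitely valued random $b$ wins with probability at least $1/r$ against every $i$. Its mean $\bar b\in\mathcal B$ then satisfies

$$\bar b\ge r^{-1}E\big[\,b\mid N_b(P^i)\le4^r\big]\quad\text{for every }i.$$

Convexity gives $N_{\bar b}(P^i)\le r4^r$ for every $i$, contradicting (10). Hence there is a random $R^{(r)}$ among the $P^i$ with $\Pr[N_b(R^{(r)})\le4^r]<1/r$ for all $b\in\mathcal B$.

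Draw these independently and put $R=\sum_r2^{-r}R^{(r)}\in\mathcal P$. Its possible values form a continuous image of a product of finite sets, which is compact. For $b\in\mathcal B$ and every $r$, we have $N_b(R)>2^r$ with probability at least $1-1/r$. So $N_b(R)=\infty$ almost surely. Scaling covers all summable $b$. ∎

### 6.2 Proof of Lemma 4.6

Let $\tau_l$ be the empirical distribution of $f_1,\dots,f_l$. By (2), the measures $E\tau_l$ are tight. The random measures $\tau_l$ are therefore tight, and a subsequence converges in law to a random distribution $\tau$. Along it, $\tau_l*P$ converges in law to $\tau*P$.

Given $f$, the outputs are independent. So for any continuous $\chi$ with $|\chi|\le1$,

$$E\Big(\int\chi\,d\mu_l-\int\chi\,d(\tau_l*P)\Big)^2\le\frac1l.$$

Applying this to a countable convergence-determining family shows that $\mu_l$ has the same limit. ∎

### 6.3 Proof of Theorem 4.9

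*Sufficiency.* Set $a_0=1$ and $c_k=\sum_ja_jd_{jk}^2$, so that $|z_k|\le c_k$. By (7),

$$\sum_k\sqrt{c_k}\le\sum_j\sqrt{a_j}\sum_kd_{jk}\to0\quad\text{as }h\to\infty.$$

The functional $c\mapsto\sum_k\sqrt{c_k}$ is subadditive, and submultiplicative under convolution. Put $w=\sum_{r\ge1}c^{*r}$ and $s_k=\sqrt{w_k}$. For large $h$, lemma 4.1 applies, $|L_k|\le s_k^2$, and $\sum_ks_k\le\eta/2$.

Take $\nu_k=s_kU_k$ with independent standard exponential $U_k$. Adding $L$ shifts $U_k$ by some $\lambda_k$ with $|\lambda_k|\le s_k$, and

$$e^{-2s_k}\operatorname{law}(U_k+s_k)\le\operatorname{law}(U_k+\lambda_k)\le e^{2s_k}\operatorname{law}(U_k-s_k).$$

Taking products gives (3).

*Necessity.* Suppose that $\sum_k\sqrt{a_k}=\infty$ and that a measure of finite mass $K$ dominates all the $Q_P$. Replace $a_k$ by $\min\{a_k,k^{-2}\}$. This shrinks the class, and the series still diverges by Cauchy condensation.

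Take $\tau$ from lemma 4.6. Choose $B=[-\rho,\rho]$ so that the event $\mathcal E=\{\tau(B)\ge\frac34\}$ has probability at least $\frac34$. Fix an integer $q>2\rho$, so that the translates of $B$ by multiples of $q$ are disjoint. For $i\ge1$ define

$$p_i=\tfrac12a_{(2i+1)q},\qquad\zeta_i=\delta_{2iq}+\delta_{-2iq}-\delta_{(2i+1)q}-\delta_{-(2i+1)q}.$$

Then $4\sum_ip_i<1$ and $\sum_i\sqrt{p_i}=\infty$. For $\omega\in\{\pm1\}^N$, the class contains

$$P^\omega=\Big(1-4\sum_{i\le N}p_i\Big)\delta_0+\sum_{i\le N}p_i\big(|\zeta_i|+\omega_i\zeta_i\big).$$

The $2^N$ corresponding laws of $\mu_l$ have a least upper bound of mass at most $K$. These upper bounds are tight along the subsequence, being dominated by the sum of the laws. A weak limit $\Xi$ has mass at most $K$ and dominates the law of every $\tau*P^\omega$.

Let $X_i(\mu)=\int\mu(x+B)\,\zeta_i(dx)$. Then

$$X_i(\tau*P^\omega)=X_i^0+\sum_{j\le N}G_{ij}p_j\omega_j,\qquad G_{ij}=\iint\tau(x-x'+B)\,\zeta_i(dx)\,\zeta_j(dx'),$$

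where $X_i^0$ does not depend on $\omega$. The matrix $G$ is symmetric because each $\zeta_i$ is even. On $\mathcal E$ we have $G_{ii}\ge4\tau(B)-4\tau(B^c)\ge2$.

We now use the maximization argument of Bang (1951). Given $u\in\mathbf R^N$, choose $\omega$ to maximize

$$\sum_ip_i\omega_i(X_i^0-u_i)+\tfrac12\sum_{i,j}G_{ij}p_ip_j\omega_i\omega_j.$$

No single change of sign increases this expression. Hence, on $\mathcal E$,

$$\omega_i\big(X_i(\tau*P^\omega)-u_i\big)\ge G_{ii}p_i\ge p_i\quad\text{for all }i\le N.\tag{11}$$

Next we bound the $X_i$. The finite measure $H=\delta_0+2\sum_{i\ge1}p_i|\zeta_i|$ dominates every $P^\omega$. So $|X_i(\tau*P^\omega)|$ is at most

$$M_i=\int(\tau*H)(x+B)\,|\zeta_i|(dx),$$

and $\sum_iM_i$ is at most the mass of $H$. Thus $b_i=p_i+4EM_i$ is summable. Put $t_i=p_i/b_i$ and $T=\sum_{i\le N}t_i$. By Cauchy–Schwarz, $T\to\infty$ as $N\to\infty$.

Since $\Pr[M_i>b_i]\le\frac14$, Markov's inequality gives

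$$\Pr\Big[\sum_{i\le N}t_i\mathbf 1[M_i\le b_i]\ge T/2\Big]\ge\tfrac12.\tag{12}$$

Let $\mathcal A_\omega(u)$ be the set of distributions $\mu$ such that

$$\omega_i(X_i(\mu)-u_i)\ge p_i\ \text{ for all }i\le N,\qquad\sum_{i\le N}t_i\mathbf 1\big[|X_i(\mu)|\le b_i\big]\ge T/2.$$

For fixed $u$ these sets are disjoint. By (11) and (12),

$$\tfrac14\le\sum_\omega\Pr\big[\tau*P^\omega\in\mathcal A_\omega(u)\big]\le\Xi\Big(\bigcup_\omega\mathcal A_\omega(u)\Big).\tag{13}$$

Finally, draw the $u_i$ independently and uniformly from $[-2b_i,2b_i]$. If $|X_i(\mu)|\le b_i$, then $|X_i(\mu)-u_i|\ge p_i$ with probability $1-t_i/2$. Any fixed $\mu$ therefore lies in the union with probability at most $e^{-T/4}$. Averaging (13) over $u$ gives $\frac14\le Ke^{-T/4}$, which is false for large $N$. ∎
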